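# Hierarchical MPC for constrained linear systems using a horizon-independent number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-level hierarchical Model Predictive Control (MPC) scheme is developed for coupled discrete-time linear time-invariant systems with bounded, convex, time-invariant constraints. The scheme is proven to complete every task that a centralized controller can complete with constraint margin $\varepsilon$. Its upper level plans over only $O(n(\kappa/\varepsilon)^2\log(2(n+m)\kappa/\varepsilon))$ steps, where $n$ and $m$ are the numbers of states and inputs and $\kappa$ is a gain of the tube feedback, assumed finite. The bound does not depend on the operating duration, and depends on the dynamics only through $\kappa$. When sets and margins are measured in the Euclidean norm, a task-dependent grid with $\exp(O(\kappa/\varepsilon))$ steps suffices in every dimension. The first bound is sharp up to its logarithm in the maximum norm, and the second is sharp up to the constant in the exponent. Finally, for stabilizable systems with polynomially bounded peaking and input dimension, and with unstructured feedback, plans of polynomial size exist if and only if a frequency-weighted Hautus constant is polynomially bounded.

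## 1. Introduction

Energy management in aircraft, vehicles, and buildings involves time constants that span many orders of magnitude. Constraints must be respected at the fastest of these, while a finite resource must last until the end of operation. A centralized MPC that resolves both has a number of decision variables proportional to the number of fast time steps $k_F$.

Hierarchical MPC assigns the long horizon to an upper-level controller with few, large steps [1]–[3]. Raghuraman and Koeln [3] coordinate such a controller with subsystem controllers through adjustable tubes. Their goal is *completion*: satisfying all constraints during a finite operation that may have no feasible equilibrium. They prove that completion is achieved provided that the coarse upper-level problem is feasible at the initial time (their Assumption 5). Whether a small upper-level problem can satisfy this assumption is not addressed, although the computational benefit of the hierarchy depends on it.

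Other approaches to long horizons leave the same question open. Move blocking [4], [5] preserves feasibility once a blocked solution has been found. Reduced-order MPC [6] relies on a given separation of timescales. Diffusing-horizon MPC [7] justifies geometric grids by an exponential decay of sensitivity, whose rate can deteriorate as the horizon grows.

This paper determines how many upper-level steps are needed. The upper level is given a tube whose adjustable radius covers the mismatch between a piecewise linear state plan and piecewise constant operating points. It is then shown that any feasible trajectory can be replaced by a plan that rests at a single operating point on all but a bounded number of timescales.

Four results are obtained, for time-invariant convex constraints and a finite tube gain $\kappa$:

1. A grid chosen in advance, whose size is independent of $k_F$ and nearly linear in $n$, suffices for every task with margin $\varepsilon$. Time-invariant convex Lipschitz costs are preserved up to $O(\varepsilon)$ per step (Theorem 1(a)).
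2. In the Euclidean norm, a task-dependent grid whose size depends only on $\kappa/\varepsilon$ suffices (Theorem 1(b)).
3. Both bounds are essentially optimal in the worst case (Theorem 2).
4. For stabilizable systems and unstructured feedback, a Hautus constant determines the best gain and the necessary number of steps, up to polynomial relations that also involve the dimensions, the peaking, and the margin (Theorem 3).

The author is not aware of earlier bounds of this kind. Several of the tools are classical. Tube-based tightening follows [8], and the lower-level flexibility follows [3]. Fleischer and Skutella [9] used time averaging to condense network flow problems. Lemma 5 combines James's triangular criterion for super-reflexivity [10] with the Hilbert-matrix argument of [11]. Lemma 6 uses the Blaschke-product method for resolvent bounds [12] and an inequality of Boyd and Doyle [13].

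## 2. Notation

For time steps, $[a,b]$ denotes the integers between $a$ and $b$, and $\nabla s(k)=s(k+1)-s(k)$. An *octave* is a range $[2^l,2^{l+1})$ with $l\in\mathbb Z$. The norm $\|\cdot\|$ is either the 2-norm or the $\infty$-norm, with the same choice on all spaces, and $\mathcal B$ is its unit ball. In dimension at most $d$, $\|v\|\le\|v\|_2\le\sqrt d\,\|v\|$. Minkowski addition is written $\oplus$. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Problem Formulation

Consider $M$ coupled subsystems whose stacked dynamics are

$$x(k+1)=Ax(k)+Bu(k),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

The diagonal blocks are $A_{ii},B_{ii}$, and $A_C,B_C$ collect the off-diagonal blocks. Let $y=(x,u)\in\mathbb R^d$ with $d=n+m$, and let $\Pi y=x$. With

$$G\triangleq[\,A-I\;\;B\,],$$

the dynamics read $\nabla x(k)=Gy(k)$. The *number of timescales* $n_\tau\le n$ is the number of octaves that contain a singular value of $G$.

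A *task* consists of an initial state $x(0)$, a duration $k_F$, and the constraints

$$y(k)\in\mathcal Y\quad\forall k\in[0,k_F-1],\qquad x(k_F)\in\mathcal T. \tag{2}$$

The cost of operation is $J=\sum_{k=0}^{k_F-1}\ell(y(k))+\ell_F(x(k_F))$.

**Assumption 1.** The sets $\mathcal Y$ and $\mathcal T$ are compact, convex, and scaled to lie in $\mathcal B$. The functions $\ell$ and $\ell_F$ are convex and $L$-Lipschitz on these sets.

The set $\mathcal Y$ need not contain an equilibrium. For a feedback gain $K$, let $F=A+BK$ and $C_K=[\,I\;\;K^\top]^\top$.

**Assumption 2.** There are a gain $K$ and a finite number $\kappa$ such that, for all $k\geq0$,

$$C_K\mathcal B\oplus\bigoplus_{l=0}^{k-1}C_KF^l(F-I)\mathcal B\subseteq\kappa\mathcal B. \tag{3}$$

The least such $\kappa$ is the *tube gain*, and $\kappa\ge1$. It is finite whenever $F$ is Schur stable, as assumed in [3]. Slow dynamics alone do not make it large. For a scalar system with $A\in[0,1)$ and $K=0$, the tube gain is $2$, whereas the gain from an additive disturbance is $1/(1-A)$. Section 9 gives general bounds.

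Following [3], subsystem $i$ may deviate from the upper-level plan within an origin-centered zonotope $\Delta\mathcal Y_i(\delta)=\Delta\mathcal Z_i(\delta)\times\Delta\mathcal V_i(\delta)$, whose generators are scaled by a vector $\delta\ge0$. These sets combine into the system deviation set $\Delta\mathcal Y(\delta)$.

**Assumption 3.** The vector $\delta$ ranges over a compact convex set $\mathcal D\ni0$. For each $\delta\in\mathcal D$ and $z_i\in\Delta\mathcal Z_i(\delta)$, some $v_i\in\Delta\mathcal V_i(\delta)$ gives $A_{ii}z_i+B_{ii}v_i\in\Delta\mathcal Z_i(\delta)$.

Let $\mathcal E(\delta)=\bigoplus_r\delta_r\mathcal E_r$, where the compact convex sets $\mathcal E_r\ni0$ are chosen so that

$$\bigoplus_{l=0}^{k_F-1}F^l[\,A_C\;\;B_C\,]\Delta\mathcal Y(\delta)\subseteq\mathcal E(\delta).$$

For example, $\mathcal E_r$ can be a robust positively invariant set for the $r$th generator. The tightening due to lower-level flexibility is $\mathcal R(\delta)\triangleq\Delta\mathcal Y(\delta)\oplus C_K\mathcal E(\delta)$, so that $\mathcal R(0)=\{0\}$.

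**Assumption 4.** For some $\varepsilon\in(0,1]$ and $\delta^\circ\in\mathcal D$, a trajectory $y^\circ$ of (1) from $x(0)$ satisfies

$$y^\circ(k)\oplus\varepsilon\mathcal B\oplus\mathcal R(\delta^\circ)\subseteq\mathcal Y\quad\forall k\in[0,k_F-1],\qquad x^\circ(k_F)\oplus\varepsilon\mathcal B\oplus\Pi\mathcal R(\delta^\circ)\subseteq\mathcal T.$$

Its cost is denoted $J^\circ$.

Assumption 4 concerns the centralized problem at the fast rate, and $y^\circ$ may vary arbitrarily from one step to the next. When it holds with $\delta^\circ=0$, the task is said to have *margin* $\varepsilon$.

## 4. Hierarchical Control

The upper-level controller $\mathbf C_0$ uses a grid $0=t_0<\dots<t_N=k_F$ with integer step sizes $h_j=t_{j+1}-t_j$. It selects waypoints $\xi_j$, operating points $\hat y_j=(\hat x_j,\hat u_j)$, a mismatch radius $\alpha$, and the flexibility $\delta$ by solving the problem $\mathbf P_0$:

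$$\min\ \sum_{j=0}^{N-1}h_j\ell(\hat y_j)+\ell_F(\xi_N)+\ell_\delta(\delta)$$

subject to, for all $j\in[0,N-1]$,

$$\xi_0=x(0),\qquad \xi_{j+1}=\xi_j+h_jG\hat y_j, \tag{4a}$$

$$\|\xi_j-\hat x_j\|\le\alpha,\qquad\|\xi_j+(h_j-1)G\hat y_j-\hat x_j\|\le\alpha, \tag{4b}$$

$$\hat y_j\oplus\kappa\alpha\mathcal B\oplus\mathcal R(\delta)\subseteq\mathcal Y,\qquad \xi_N\oplus\kappa\alpha\mathcal B\oplus\Pi\mathcal R(\delta)\subseteq\mathcal T, \tag{4c}$$

$$0\le\alpha\le\varepsilon/\kappa,\qquad\delta\in\mathcal D. \tag{4d}$$

The continuous convex term $\ell_\delta$, with $\ell_\delta(0)=0$, can be used to reward flexibility. The problem is convex (Appendix A.1). The model (4a) involves no powers of $A$ and therefore keeps the sparsity of the network.

Each lower-level controller $\mathbf C_i$ stores a planned deviation $z_i(k)$, with $z_i(0)=0$. Its problem $\mathbf P_i$ minimizes any continuous local cost over any horizon $\bar N\geq1$, subject to $z_i(k|k)=z_i(k)$ and, for $l\in[k,k+\bar N-1]$,

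$$z_i(l+1|k)=A_{ii}z_i(l|k)+B_{ii}v_i(l|k)\in\Delta\mathcal Z_i(\delta),\qquad v_i(l|k)\in\Delta\mathcal V_i(\delta).$$

The first step of the solution defines $v_i(k)$ and $z_i(k+1)$. With $\hat y(k)=\hat y_j$ for $k\in[t_j,t_{j+1}-1]$, the applied input is

$$u(k)=\hat u(k)+v(k)+K\big(x(k)-\hat x(k)-z(k)\big). \tag{5}$$

If $K$ is block diagonal, the lower-level controllers exchange no information with each other.

**Algorithm 1.**

1. At $k=0$, solve $\mathbf P_0$. Send the grid, the operating points, and $\delta$ to the lower level.
2. At every step, solve the problems $\mathbf P_i$ and apply (5).
3. At any later step, $\mathbf C_0$ may solve $\mathbf P_0$ again from the measured state for the remaining duration. If this yields a plan no more expensive than the remainder of the stored plan, adopt it and reset $z$ to zero. Otherwise keep the stored plan.

## 5. Nominal Trajectories and Error Bounds

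Let $\xi(k)$ be the linear interpolation of the waypoints, so that $\nabla\xi(k)=G\hat y(k)$. By (4b) and convexity, the mismatch $r(k)=\xi(k)-\hat x(k)$ satisfies $\|r(k)\|\le\alpha$ for all $k\in[0,k_F-1]$.

**Lemma 1.** *Under Assumptions 1–3, if a feasible point of $\mathbf P_0$ is followed, every $\mathbf P_i$ is feasible and (2) holds. If $\delta=0$, then $\|y(k)-\hat y(k)\|\le\varepsilon$ and $\|x(k_F)-\xi_N\|\le\varepsilon$.*

*Proof.* Assumption 3 gives feasibility of $\mathbf P_i$ by induction. Let $e=x-\xi-z$, so that $e(0)=0$. Substituting (5) into (1) gives

$$e(k+1)=Fe(k)+(F-I)r(k)+A_Cz(k)+B_Cv(k),$$

$$y(k)=\hat y(k)+(z(k),v(k))+C_K(e(k)+r(k)).$$

Write $e=e_1+e_2$, with $e_1$ driven by $r$ and $e_2$ driven by $(z,v)$. Then $e_2\in\mathcal E(\delta)$, while (3) gives $\|C_K(e_1+r)\|\le\kappa\alpha$ and $\|e_1\|\le\|C_Ke_1\|\le\kappa\alpha$. The claims follow from (4c) and (4d). ∎

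## 6. Trajectory Coarsening

This section constructs a coarse plan from $y^\circ$. The construction is needed only for the analysis, since $\mathbf C_0$ finds its plan by optimization. Define

$$\theta=\frac{\varepsilon}{40\kappa},\qquad\mathcal H=\operatorname{conv}\{y^\circ(k):k\in[0,k_F-1]\},\qquad s^\circ(k)=\sum_{l<k}y^\circ(l).$$

Then $x^\circ(k)=x(0)+Gs^\circ(k)$.

**Definition 1.** A sequence $s$ is *$\eta$-admissible at $k$* if some $c(k)\in\mathcal H$ satisfies

$$\|\nabla s(k)-c(k)\|\le\eta,\qquad\|x(0)+Gs(k)-\Pi c(k)\|\le\eta.$$

It is an *$\eta$-path* if this holds for all $k\in[0,k_F-1]$ and $s$ agrees with $s^\circ$ at $0$ and $k_F$.

Thus $s^\circ$ is a $0$-path, and the goal is an $O(\theta)$-path with few changes of slope.

The *base grid* is generated by $t_{j+1}=t_j+\max(1,\lfloor\theta^2t_j\rfloor)$, cut off at $\lfloor k_F/2\rfloor$, together with the mirror images $k_F-t_j$. Each octave of distances from either end of the horizon contains $O(\theta^{-2})$ nodes, and

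$$h_j=1\quad\text{or}\quad h_j\le\theta^2\min(t_j,\,k_F-t_{j+1}). \tag{6}$$

**Lemma 2.** *Let $s$ be an $\eta$-path with $\eta\le1$. There is an $(\eta+4\theta)$-path $\hat s$, affine between consecutive nodes of the base grid, with the following properties.*

*(i) The increments $\nabla\hat s$ are obtained from the increments $\nabla s$ by a doubly stochastic matrix.*

*(ii) If $s$ is affine at distances $[a,b]$ from one end, for integers $1\le a\le b\le k_F/2$, then $\hat s$ has no change of slope at distances $[4a,b/4]$ from that end.*

*Proof.* Let $V$ and $U$ be independent and uniform on the real intervals $[-1,1]$ and $[0,1)$. Define a random clock

$$\tau_k=\lfloor k+\sigma_kV+U\rfloor,\qquad\sigma_k=2\theta\min(k,k_F-k).$$

Then $\tau_0=0$, $\tau_{k_F}=k_F$, and $\mathbb E\tau_k=k$. Each increment $\nabla\tau_k$ lies in $\{0,1,2\}$ and differs from $1$ with probability $\mathbb E|V\nabla\sigma_k|\le\theta$. Let $\hat s$ interpolate the values $\mathbb E\,s(\tau_{t_j})$ at the nodes. Its endpoints agree with those of $s$.

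Let $q_k$ be the distribution of $\tau_k$, and let $p_k(l)=\Pr(\tau_k\le l<\tau_{k+1})$. The matrix $(p_k(l))$ is doubly stochastic, because $\mathbb E\nabla\tau_k=1$ and each $l\in[0,k_F-1]$ is passed exactly once. Moreover,

$$\|p_k-q_k\|_1\le\Pr(\nabla\tau_k\ne1)\le\theta.$$

Suppose that $h_j\ge2$ and $k,k'\in[t_j,t_{j+1}]$. By (6), $\sigma_k\ge2h_j/\theta$. Comparing the uniform densities of $k+\sigma_kV$ and $k'+\sigma_{k'}V$ gives

$$\|q_k-q_{k'}\|_1\le\frac{|k-k'|+|\sigma_k-\sigma_{k'}|}{\max(\sigma_k,\sigma_{k'})}\le\theta.$$

Now fix $k\in[t_j,t_{j+1}-1]$, and let $\hat p$ be the mean of $p_{t_j},\dots,p_{t_{j+1}-1}$. Then $\nabla\hat s(k)=\sum_l\hat p(l)\nabla s(l)$, which proves (i). Also $\hat s(k)=\sum_l\hat q(l)s(l)$, where $\hat q$ is a convex combination of $q_{t_j}$ and $q_{t_{j+1}}$ that equals $q_k$ when $h_j=1$. In both cases of (6), $\|\hat p-\hat q\|_1\le2\theta$. Since $\|x(0)+Gs(l)\|\le2$ for all $l$, the point $\sum_l\hat p(l)c(l)\in\mathcal H$ shows that $\hat s$ is $(\eta+4\theta)$-admissible at $k$.

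For (ii), suppose that $k$ is at a distance in $[2a,b/2]$. Then $\tau_k$ is at a distance in $[a,b]$, so $\mathbb E\,s(\tau_k)=s(k)$. A node at a distance in $[4a,b/4]$ has both of its neighbors at distances in $[2a,b/2]$, and the claim follows. ∎

It remains to make $s$ affine on most octaves. The first method exploits gaps between the singular values of $G$. Let $\Lambda=4\sqrt d/\theta$.

**Lemma 3.** *Let $[a,b]\subseteq[0,k_F]$, and let $h\ge1$ be an integer with $b-a\ge3h$. Suppose that $G$ has no singular value strictly between $1/(\Lambda(b-a))$ and $\Lambda/h$. Then some sequence $s$ agrees with $s^\circ$ at $a$ and $b$, is $\theta$-admissible on $[a,b-1]$, and is affine on $[a+h,b-h]$.*

*Proof.* Let $P$ be the orthogonal projector onto the right singular vectors with singular value at least $\Lambda/h$. For all $w$,

$$\|Pw\|\le\frac{\theta h}{4}\|Gw\|,\qquad\|G(I-P)w\|\le\frac{\theta\|w\|}{4(b-a)}. \tag{7}$$

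Let $\phi(k)=\min\{1,(k-a)/h,(b-k)/h\}$, and let $(\bar s,\bar y)$ be the $\phi$-weighted mean of $(s^\circ(k),y^\circ(k))$ over $[a,b-1]$. Since $\sum\phi\ge h$ and $\sum|\nabla\phi|=2$, summation by parts in $\sum\phi\nabla x^\circ$ gives $\|G\bar y\|\le2/h$. Define

$$c=(1-\phi)y^\circ+\phi\bar y,\qquad s_1=(1-\phi)s^\circ+\phi\bar s,\qquad s_2(k)=s^\circ(a)+\sum_{l=a}^{k-1}c(l),$$

and set $s=Ps_1+(I-P)s_2$. Since $\sum c=\sum y^\circ$, both $s_1$ and $s_2$ agree with $s^\circ$ at $a$ and $b$. Both are affine where $\phi=1$.

For admissibility, note that $c(k)\in\mathcal H$ and

$$\nabla s(k)-c(k)=P\big[\nabla\phi(k)\,(\bar s-s^\circ(k+1))-\phi(k)\bar y\big].$$

Because $G(\bar s-s^\circ(k+1))=\Pi\bar y-x^\circ(k+1)$, the image of the bracket under $G$ has norm at most $4/h$. Hence $\|\nabla s(k)-c(k)\|\le\theta$ by (7). Furthermore, $\Pi c=x(0)+Gs_1$, so

$$x(0)+Gs-\Pi c=G(I-P)(s_2-s_1).$$

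Both $s_1$ and $s_2$ stay within $b-a$ of $s^\circ(a)$, so (7) bounds this expression by $\theta$ as well. ∎

A large system may have no such gaps. The second method requires none. Fix an end $k_0\in\{0,k_F\}$ of the horizon, let $\rho(k)=|k-k_0|$, and let $\mathcal H_a$ be the convex hull of the outputs $y^\circ(k)$ with $\rho(k)\le a$.

**Definition 2.** A pair of integers $1\le a\le b\le k_F/2$ is a *shortcut* if there are $\bar y\in\mathcal H_a$ and $w\in\mathbb R^d$ with $\|w-\bar y\|\le\theta$ and $\|Gw\|\le\theta/b$.

In other words, some mixture of the outputs within distance $a$ is close to a point that can be held, with little drift, up to distance $b$.

**Lemma 4.** *If $(a,b)$ is a shortcut, then $s^\circ$ can be altered at distances strictly between $a$ and $b$ to give a $9\theta$-path that is affine at distances $[e^{1/\theta}a,\,e^{-1/\theta}b]$.*

*Proof.* Let $\bar s$ be the combination of the $s^\circ(k)$ with the same weights as $\bar y$, so that $\Pi\bar y=x(0)+G\bar s$. For $\rho(k)\in[a,b]$, define

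$$s_1(k)=\bar s+(k-k_0)w,\qquad\phi(k)=\min\Big\{1,\ \theta\ln\frac{\rho(k)}a,\ \theta\ln\frac b{\rho(k)}\Big\}.$$

Set $s=(1-\phi)s^\circ+\phi s_1$ and $c=(1-\phi)y^\circ+\phi\bar y$. Then

$$x(0)+Gs(k)-\Pi c(k)=\phi(k)(k-k_0)Gw,$$

which has norm at most $\theta$. Also,

$$\nabla s(k)-c(k)=\phi(k)(w-\bar y)+\nabla\phi(k)\big(s_1(k+1)-s^\circ(k+1)\big).$$

Comparison with $s^\circ(k_0)$ and the bound $\|w\|\le2$ give $\|s_1-s^\circ\|\le a+3\rho\le4\rho$. Since $|\nabla\phi(k)|\le2\theta/\rho(k+1)$, the last display has norm at most $9\theta$. ∎

The next lemma shows that, in the 2-norm, shortcuts can fail only a bounded number of times.

**Lemma 5.** *In the 2-norm, suppose that none of the pairs $(a_1,b_1),\dots,(a_R,b_R)$ is a shortcut, where $1\le a_i\le b_i\le k_F/2$ and $a_{i+1}\ge4b_i/\theta^2$. Then $R\le e^{1+2\pi/\theta}$.*

*Proof.* Let $\mathcal W_i=\{w:\|Gw\|\le\theta/b_i\}$. The convex sets $\mathcal H_{a_i}$ and $\theta\mathcal B\oplus\mathcal W_i$ are disjoint. Hence some unit vector $f_i$ satisfies

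$$f_i^\top y\ \ge\ \theta+\sup_{w\in\mathcal W_i}f_i^\top w\qquad\forall y\in\mathcal H_{a_i}.$$

The supremum is nonnegative, and it is at most $1$ because $\mathcal H\subseteq\mathcal B$.

Let $g_j\in\mathcal H_{a_j}$ be the mean of the $a_j$ outputs nearest to $k_0$. The dynamics telescope to give $\|Gg_j\|\le2/a_j$. For $j>i$, this implies $(2/\theta)g_j\in\mathcal W_i$. Therefore

$$f_i^\top g_j\ge\theta\quad(j\le i),\qquad f_i^\top g_j\le\theta/2\quad(j>i).$$

Hilbert's inequality [14] states that the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has spectral norm at most $\pi$. Applying it in each coordinate, followed by the Cauchy–Schwarz inequality, gives

$$\pi R\ \ge\ \sum_{i\ne j}\frac{f_i^\top g_j}{i-j}\ =\ \sum_{i>j}\frac{f_i^\top g_j-f_j^\top g_i}{i-j}\ \ge\ \frac\theta2\sum_{l=1}^{R-1}\frac{R-l}{l}\ \ge\ \frac\theta2R(\ln R-1).$$

Rearranging proves the claim. ∎

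## 7. Hierarchical Control Feasibility and Performance

**Theorem 1.** *Under Assumptions 1–4, there exist:*

*(a) a grid, computed from $G$, $k_F$, and $\varepsilon/\kappa$ alone, with*

$$N=O\!\left((n_\tau+1)\,\frac{\kappa^2}{\varepsilon^2}\,\log\frac{2d\kappa}{\varepsilon}\right);$$

*(b) in the case of the 2-norm, a grid that also depends on $y^\circ$, with $N=\exp(O(\kappa/\varepsilon))$.*

*On either grid, $\mathbf P_0$ has a feasible point with $\delta=\delta^\circ$ and cost at most $J^\circ+\ell_\delta(\delta^\circ)+\varepsilon Lk_F/10$. Under Algorithm 1, all lower-level problems are feasible and (2) holds. If $\mathcal D=\{0\}$, the closed-loop cost is at most $J^\circ+2\varepsilon L(k_F+1)$.*

*Proof.* Each grid is obtained by deleting nodes from the base grid.

*Grid (a).* Call an index $i\ge0$ *free* if $2^{i+1}\le\theta k_F$ and $G$ has no singular value strictly between $2^{-i-1}/\Lambda$ and $2^{-i}\Lambda$. For each maximal run $i_1<\dots<i_2$ of at least two consecutive free indices, set $a=2^{i_1}$ and $b=2^{i_2+1}$. Delete the nodes at distances $[8a,b/8]$ from either end.

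Lemma 3 applies with $h=a$ on $[a,b]$ and on $[k_F-b,k_F-a]$. Making all these replacements gives a $\theta$-path $s$ that is affine at distances $[2a,b/2]$ for each run. By Lemma 2(ii), $\hat s$ has no change of slope at a deleted node.

Each octave containing singular values prevents $O(\log\Lambda)$ indices from being free. A further $O(\log(1/\theta))$ indices with $2^i\le k_F$ violate $2^{i+1}\le\theta k_F$. The number of runs exceeds the number of these non-free indices by at most one, and each run retains nodes in $O(1)$ octaves. Thus nodes remain in $O((n_\tau+1)\log\Lambda)$ octaves, with $O(\theta^{-2})$ nodes in each.

*Grid (b).* Treat each end separately, starting from $a_1=1$. While $a_i\le\theta k_F$, let $b_i$ be the least integer in $[a_i,\theta k_F]$ for which $(a_i,b_i)$ is not a shortcut, and set $a_{i+1}=\lceil4/\theta^2\rceil b_i$. If no such integer exists, set $b_i=\lfloor\theta k_F\rfloor+1$ and stop. By Lemma 5, there are at most $1+e^{1+2\pi/\theta}$ rounds.

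Whenever $b_i>a_i$, the pair $(a_i,b_i-1)$ is a shortcut. Applying Lemma 4 on these disjoint ranges gives a $9\theta$-path $s$. Delete the nodes at which $\hat s$ has no change of slope. By Lemma 2(ii), each round leaves nodes in $O(1/\theta)$ octaves, and distances above $\theta k_F$ span $O(\log(1/\theta))$ octaves. Hence $N=O(\theta^{-3}e^{2\pi/\theta})$.

*Feasibility.* In both cases, $\hat s$ is a $13\theta$-path that is affine between the remaining nodes. Let $\hat y_j$ be its slopes and $\xi_j=x(0)+G\hat s(t_j)$. Then (4a) holds, $\xi_N=x^\circ(k_F)$, and $\hat y_j\in\mathcal H\oplus13\theta\mathcal B$. Constraint (4b) holds with $\alpha=26\theta$. By convexity and Assumption 4,

$$\mathcal H\oplus\varepsilon\mathcal B\oplus\mathcal R(\delta^\circ)\subseteq\mathcal Y.$$

Since $13\theta+26\kappa\theta\le\varepsilon$, constraints (4c) and (4d) hold. Lemma 1, applied to each adopted plan, gives the closed-loop feasibility claims.

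*Cost.* The increments $\nabla s(k)$ lie in $\mathcal Y$ and differ from $y^\circ(k)$ on at most $2\theta k_F$ steps. Each such step adds at most $2L$ to the cost, for a total of at most $\varepsilon Lk_F/10$. By Lemma 2(i) and Jensen's inequality, passing to $\hat s$ adds nothing. If $\mathcal D=\{0\}$, replanning never raises the total planned cost. By Lemma 1, the true cost exceeds the planned cost by at most $\varepsilon L(k_F+1)$. ∎

Consequently, if $\mathbf P_0$ is infeasible on grid (a), then no controller of any architecture can complete the task with margin $\varepsilon$.

## 8. Lower Bounds on the Number of Steps

With $K=0$, a feasible point of $\mathbf P_0$ yields a feasible input with fewer than $N$ switches. The same is true of move blocking, and of any upper level that plans feasible piecewise constant inputs. The following bounds apply to all such inputs. The second example adapts the use of conditional bases in semigroup theory [15].

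**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following statements hold for all $\varepsilon\in(0,\varepsilon_0]$ and $\beta\ge1$, with $K=0$.*

*(a) In the $\infty$-norm, for every $M$, there are a system with $n=3M$, $m=M$, and $\kappa\le20\beta$, and a task with margin $\varepsilon$, for which every feasible input has $\Omega(n\beta^2/\varepsilon^2)$ switches.*

*(b) In the 2-norm, there are a system with $\kappa\le3\beta$ and a task with margin $\varepsilon$ for which every feasible input has $\exp(\Omega(\beta/\varepsilon))$ switches.*

*Proof.* Let $\vartheta=\varepsilon/\beta$, and let a superscript $+$ denote the next time step. In both examples, the state constraints are also imposed at $k_F$.

*(a)* For $i\in[1,M]$, let $W_i=2^i\lceil\vartheta^{-2}\rceil$ and $a_i=1/(16\vartheta W_i)\le\vartheta$. Let $k_F=2W_M$. Dropping the index, each subsystem is

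$$p^+=p+aq,\qquad q^+=q+a(u-p-2q),\qquad o^+=\beta\big(u-(2-a)q\big).$$

The constraints are $|p|,|q|,|u|\le1$ and $|o|\le\varepsilon$, and the initial state is $(1/4,0,0)$.

The $k$th power of the $(p,q)$ block is

$$(1-a)^kI+ka(1-a)^{k-1}\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.$$

This sequence has total variation at most $5$. The row for $o$ contributes at most $1+12\beta$. Since the subsystems are decoupled, $\kappa\le20\beta$.

With $v=u-(2-a)q$, the second equation becomes $q^+=q+a(v-p^+)$. For $v=0$, the dynamics preserve the positive definite form $H=p^2+q^2+apq$, which starts at $1/16$. This input keeps $o=0$ and $|p|,|q|,|u|\le0.6$, so the task has margin $\varepsilon$.

Every feasible input has $|v|\le\vartheta$, so $\sqrt H$ changes by at most $a\vartheta$ per step. Up to time $2W$, therefore, $1/8\le\sqrt H\le3/8$ and $|p|,|q|\le1/2$. Let all sums below run over $[W,2W-1]$. Summing the identity

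$$p^+q^+-pq=a\big(p^+v-(p^+)^2+q^2\big)$$

gives $a\sum(p^+)^2\le a\sum q^2+1$. Also, $H=(p^+)^2+q^2-ap^+q\le2((p^+)^2+q^2)$. Together these yield

$$a\sum q^2\ge\frac1{4096\,\vartheta}-\frac12.$$

Suppose that $u$ has $N'$ switches in this window. The signal $\tilde q=u/(2-a)$ is within $\vartheta$ of $q$, and each of its jumps is at most $2\vartheta+a\le3\vartheta$. Summation by parts gives

$$a\sum q^2=\sum q\,\nabla p\le\sum\tilde q\,\nabla p+\tfrac1{32}\le1+\tfrac32\vartheta N'+\tfrac1{32}.$$

Hence $N'=\Omega(\vartheta^{-2})$. The $M$ windows are disjoint, which proves (a).

*(b)* Let $D=\lfloor1/(50\vartheta)\rfloor$, $R=2^{D-1}$, and $\eta=1/(4D)>12\vartheta$. Index coordinates by the dyadic subintervals of $[1,R]$. Let $g_j$ be the indicator of the intervals containing $j$, divided by $4\sqrt D$, and let $g_{R+1}=0$. Let $f_i$ be the indicator of the dyadic decomposition of $[1,i]$, divided by $\sqrt D$. Then $\|g_j\|\le1/4$ and $\|f_i\|\le1$, while $f_i^\top g_j$ equals $\eta$ for $j\le i$ and zero otherwise. Consider

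$$p^+=p-\frac1\eta\sum_{i=1}^R4^{-i}(g_i-g_{i+1})f_i^\top u,\qquad o^+=\beta(u-p).$$

The constraints are $\|p\|,\|u\|\le1/2$ and $\|o\|\le\varepsilon$. The initial state is $(g_1,0)$, and $k_F>4^R$. Here $A^2=A$, so $\kappa\le1+\|A-I\|\le3\beta$.

The input $u=p$ gives

$$p(k)=\sum_i(1-4^{-i})^k(g_i-g_{i+1}).$$

The coefficients are nondecreasing in $i$, so $p(k)\in\operatorname{conv}\{g_1,\dots,g_{R+1}\}$. Thus the task has margin $\varepsilon$.

Every feasible input has $\|u-p\|\le\vartheta$. Since $f_i^\top p^+=f_i^\top p-4^{-i}f_i^\top u$, it follows that

$$\big|f_i^\top u(k)-\eta(1-4^{-i})^k\big|\le2\vartheta.$$

Between $k=4^{i-1}$ and $k=4^i$, the term $\eta(1-4^{-i})^k$ falls by at least $\eta/3>4\vartheta$. Hence $u(4^{i-1})\ne u(4^i)$ for every $i\in[1,R]$, which proves (b). ∎

In example (b), $u(1)\ne u(4)$ however large $k_F$ is. A uniform grid therefore needs at least $k_F/4$ steps, so the nonuniform grids of Theorem 1 are essential.

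## 9. Tube Gain and a Hautus Test

This section uses the 2-norm. The tube gain in the $\infty$-norm is at most $\sqrt n$ times the one in the 2-norm. For a stable rational transfer matrix $H(z)=\sum_{k\ge0}H_kz^{-k}$ of degree at most $n$,

$$\sum_{k\ge0}\|H_k\|\le(2n+1)\max_{|z|=1}\|H(z)\|. \tag{8}$$

This is the inequality of [13], and Appendix A.2 recalls the proof for matrices.

**Lemma 6.** *Suppose that $\|C_KF^k\|\le\gamma_K$ for all $k\geq 0$, and that every eigenvalue of $F$ satisfies $|1-\lambda|\le Q(1-|\lambda|)$, where $Q\ge1$. Then the tube gain is at most $36n^3Q\gamma_K$.*

*Proof.* Both hypotheses persist when $F$ is replaced by $tF$ with $0<t<1$. By letting $t\to1$ in the finite sums (3), it suffices to treat Schur stable $F$.

Let $b(z)=\prod_i(z-\lambda_i)/(1-\bar\lambda_iz)$, where the product runs over the eigenvalues with multiplicity. Then $b(F)=0$. For $|\zeta|=1$, the function

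$$g(z)=\frac{1-b(z)/b(\zeta)}{\zeta-z}$$

is analytic on the closed unit disc, has degree at most $n$, and satisfies $g(F)=(\zeta I-F)^{-1}$. Comparing $b(z)$ with $b(\zeta)$ factor by factor gives $|g(z)|\le\sum_i2/|\zeta-\lambda_i|$ on the disc. The eigenvalue condition gives $|\zeta-1|\le2Q|\zeta-\lambda_i|$. Applying (8) to the Taylor coefficients of $g$ yields

$$\|(\zeta-1)C_K(\zeta I-F)^{-1}\|\le4n(2n+1)Q\gamma_K.$$

The transfer matrix on the left has the impulse response appearing in (3). A second application of (8) completes the proof. ∎

Lemma 6 applies to block-diagonal gains, and it involves damping ratios but no time constants. For example, consider a thermal network $A=I-\Delta t\,C^{-1}\Gamma$. Here $C$ is positive diagonal, $\Gamma$ is a symmetric weighted Laplacian plus a nonnegative diagonal matrix, and $\Delta t\,\Gamma_{ii}\le C_{ii}/2$. Then $A$ is substochastic with spectrum in $[0,1]$. Hence $K=0$ gives $\kappa\le36n^{7/2}$ for all capacitances, conductances, and input matrices.

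For a stabilizable pair $(A,B)$, define three quantities.

- The *peaking constant* $\gamma$ is the least number such that every unit initial state has an infinite trajectory with $\|y(k)\|\le\gamma$ for all $k$.
- The *Hautus constant*, a frequency-weighted form of the rank test in [16], is

$$\mu\triangleq\max\left\{1,\ \max_{|z|=1}\frac{|z-1|}{\sigma_{\min}[\,zI-A\;\;B\,]}\right\}.$$

- The *plan size* $N^*(\varepsilon)$ is the least $N$ such that every task with margin $\varepsilon$, and with sets as in Assumption 1, has a feasible trajectory $y$ within $\varepsilon$ of a signal with $N$ constant pieces.

The constant $\mu$ is large when an oscillation persists for many periods whatever bounded input is applied. The plan size does not refer to any particular controller.

**Theorem 3.** *Let $(A,B)$ be stabilizable. Every stabilizing gain has $\kappa\ge\max(\gamma,\mu/\sqrt2)$. The linear-quadratic gain with identity weights, which need not be block diagonal, has tube gain at most $1440\,n^5\gamma\mu$. For $0<\varepsilon\le1$,*

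$$N^*(\varepsilon)=O\!\left(n^{11}\frac{\gamma^2\mu^2}{\varepsilon^2}\log\frac{2d\gamma\mu}\varepsilon\right),$$

*and $N^*(\varepsilon)\ge\mu/(12\pi\gamma)$ when $\varepsilon<1/(12\gamma)$.*

*Hence, in a family of stabilizable systems with $m$ and $\gamma$ polynomially bounded in $n$, the plan size is polynomially bounded in $n$ and $1/\varepsilon$ if and only if $\mu$ is polynomially bounded in $n$.*

*Proof.* *Lower bound on $\kappa$.* Choosing the same unit vector $x_0$ in every term of (3) gives $\|C_KF^kx_0\|\le\kappa$, so $\gamma\le\kappa$. Taking real and imaginary parts of a sinusoid gives

$$\|(z-1)C_K(zI-F)^{-1}\|\le\sqrt2\,\kappa\qquad\text{for }|z|=1.$$

Since $C_K(zI-F)^{-1}$ is a right inverse of $[\,zI-A\;\;{-B}\,]$, it follows that $\mu\le\sqrt2\,\kappa$.

*Poles of the linear-quadratic loop.* The stabilizing Riccati solution $X$ satisfies

$$X=I+A^\top XF=C_K^\top C_K+F^\top XF,\qquad K=-B^\top XF. \tag{9}$$

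Let $Fx=\lambda x$ with $x\ne0$ and $\lambda\ne0$, and let $p=Xx$. By (9),

$$C_Kx=\lambda\,[\,\lambda^{-1}I-A\;\;{-B}\,]^\top p,\qquad\|C_Kx\|^2=(1-|\lambda|^2)\,x^*p.$$

Since $\|x\|\le\|C_Kx\|$, these give $\sigma_{\min}[\,\lambda^{-1}I-A\;\;B\,]\le2(1-|\lambda|)/|\lambda|$. The point $\zeta=|\lambda|/\lambda$ on the unit circle is at distance $(1-|\lambda|)/|\lambda|$ from $\lambda^{-1}$. Hence $|\lambda|\,|\zeta-1|\le3\mu(1-|\lambda|)$, and

$$|1-\lambda|\le1-|\lambda|+|\lambda|\,|\zeta-1|\le4\mu(1-|\lambda|).$$

The final inequality also holds for $\lambda=0$.

*Peaking of the linear-quadratic loop.* Let $S=(I+B^\top XB)^{-1/2}$, $\Theta_0=[\,0\;\;I\,]^\top S$, and $\Theta_l=C_KF^{l-1}BS$ for $l\ge1$. With $v=S^{-1}(u-Kx)$, every trajectory satisfies

$$y(k)=C_KF^kx(0)+\sum_{l=0}^k\Theta_lv(k-l).$$

By (9), $\sum_l\Theta_l^\top C_KF^l=0$ and $\sum_l\Theta_l^\top\Theta_l=I$. Thus $\sum_l\Theta_l^\top\Theta_{l+j}=0$ for $j\ge1$, so the transfer matrix $\Theta$ is isometric on the unit circle. By (8), $\sum_l\|\Theta_l\|\le2n+1$.

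For a bounded trajectory, the same identities give $v(k)=\sum_l\Theta_l^\top y(k+l)$. Choosing a trajectory bounded by $\gamma$ from any unit initial state therefore shows that

$$\|C_KF^k\|\le\gamma+(2n+1)^2\gamma\le10n^2\gamma.$$

Lemma 6 now gives the stated tube gain. Theorem 1(a) and Lemma 1, with $\mathcal D=\{0\}$ and no replanning, give the upper bound on $N^*$.

*Lower bound on $N^*$.* The claim is trivial if $\mu=1$. Otherwise, let $z\ne1$ attain the maximum defining $\mu$, and let $\varsigma=|z-1|/\mu$. Choose a unit vector $p\in\mathbb C^n$ with $\|p^*[\,zI-A\;\;{-B}\,]\|=\varsigma$. There is a real state $x(0)$ of norm $1/(2\gamma)$ with $|p^*x(0)|\ge1/(3\gamma)$. Let $\mathcal Y$ and $\mathcal T$ be unit balls, and let $k_F=\lceil1/(12\gamma\varsigma)\rceil$. This task has margin $1/2$.

Every feasible trajectory satisfies $|p^*x(k+1)-zp^*x(k)|\le\varsigma$. Hence

$$|p^*x(k)-z^kp^*x(0)|\le\frac1{12\gamma}\qquad\text{for }k<k_F.$$

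Some positive integer $h\le\pi/|z-1|$ satisfies $|z^h-1|\ge1$. Then $\|x(k+h)-x(k)\|\ge1/(6\gamma)>2\varepsilon$ whenever $k+h<k_F$. Each constant piece therefore covers at most $h$ steps, so $N^*\ge k_F/h\ge\mu/(12\pi\gamma)$.

The final statement follows from the two bounds, using $\varepsilon=1/(13\gamma)$ for necessity. ∎

## 10. Conclusions

For linear time-invariant systems with time-invariant convex constraints and a finite tube gain, initial feasibility of a small upper-level problem follows from centralized feasibility with a margin. The required number of steps is independent of the operating duration, and no separation of timescales is assumed. With unstructured feedback and moderate peaking, weakly controllable oscillation is the only obstruction to plans of polynomial size.

The constants have not been optimized. The dimension-free bound is an existence result, because its grid depends on the task. The performance guarantee does not cover references that change at every fast step, and a characterization of the best block-diagonal tube gain remains open.

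## APPENDIX

**A.1 Convex formulation of $\mathbf P_0$**

Write $\mathcal R(\delta)=\bigoplus_r\delta_r\mathcal R_r$. For each halfspace $f^\top y\le b$ defining $\mathcal Y$, constraint (4c) reads

$$f^\top\hat y_j+\kappa\alpha\|f\|_*+\sum_r\delta_r\max_{w\in\mathcal R_r}f^\top w\le b,$$

where $\|\cdot\|_*$ is the dual norm. This is linear in the decision variables, and the terminal constraint has the same form. With the $\infty$-norm, polytopic $\mathcal Y$, $\mathcal T$, and $\mathcal D$, and piecewise affine costs, $\mathbf P_0$ is a linear program containing $O(N)$ copies of the one-step data.

**A.2 Proof of inequality (8)**

The Hankel operator $(H_{r+t+1})_{r,t\ge0}$ has rank at most $n$ and norm at most $\|H\|_\infty=\max_{|z|=1}\|H(z)\|$. Its singular value decomposition gives

$$H_{r+t+1}=\sum_{i\le n}\sigma_i\,a_i(r)b_i(t)^*,\qquad\sum_r\|a_i(r)\|^2=\sum_t\|b_i(t)\|^2=1.$$

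Summing over $r=t$ and over $r=t+1$, the Cauchy–Schwarz inequality gives $\sum_{k\ge1}\|H_k\|\le2n\|H\|_\infty$. Finally, $\|H_0\|\le\|H\|_\infty$.

**A.3 Operation with several phases**

Suppose that $\mathcal Y$ and $\ell$ change at finitely many known times, with Assumptions 1 and 4 holding for the set and cost in force at each step. The construction in Theorem 1 preserves both endpoint states exactly. It can therefore be applied to each phase and the resulting plans concatenated. The bounds on $N$ are multiplied by the number of phases, and the other conclusions are unchanged.
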